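\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cd}{\mathsf{d}}

\begin{document}
\title{Minimax estimation of the tail of service time distribution\\
in the $M/G/\infty$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
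We study how far into the tail the service time distribution $G$ of the
$M/G/\infty$ queue can be recovered from the queue length. The stationary queue
has known arrival rate $\lambda$ and is sampled with step $\delta$ up to time
$T$. Suppose that $G$ has bounded second moment and H\"older smoothness $\beta$
near $x_0$. For $\lambda\geq 1$, $x_0$ above a constant and $\delta$ below a
constant, we prove that the minimax risk of estimating $G(x_0)$ is of order
\[
 \min\big\{x_0^{-2},\ \delta^\beta+T^{-1/2}\min(1,\lambda/x_0)\big\},
\]
uniformly in $x_0$, $\lambda$, $\delta$ and $T$. The lower bound is established
for the queue itself, and it is attained by an exponentially weighted empirical
covariance. The factor $\lambda/x_0$ cannot be gained by an estimator that is
quadratic in the data, nor by any estimator in the Gaussian approximation to the
queue. For a bounded moment of order $p>2$ we find the order of the risk outside
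the window $\lambda<x_0<\lambda\log^2x_0$.
\end{abstract}

\noindent{\bf Keywords:} $M/G/\infty$ queue, tail estimation, minimax risk,
lower bound, exponential tilting.

\noindent{\bf AMS Subject Classification:} 62G05, 62C20, 60K25, 62M09.

\section{Introduction}
In the $M/G/\infty$ queue customers come according to a Poisson process of
intensity $\lambda$. Each of them stays for a random time with distribution $G$,
independently of everything else. Suppose that customers cannot be tracked, and
only the number of those present is recorded. This paper is about estimating
from such data the probability $1-G(x_0)$ of a very long stay.

Several methods of recovering $G$ from indirect data are available. Brown (1970),
Blanghaps, Nov \& Weiss (2013) and Goldenshluger (2018) work with unmatched
arrival and departure epochs, and Hall \& Park (2004) use busy periods. Methods
based on the queue length start from the fact that its covariance function has
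derivative $-\lambda(1-G)$; see Pickands \& Stine (1997) and Bingham \& Pitts
(1999). Fa\"y, Roueff \& Soulier (2007) estimate the index of a regularly varying
tail in the case of infinite variance.

The minimax formulation that we use is due to Goldenshluger (2015). There the
queue is sampled with step $\delta$ up to time $T$, and $G$ has bounded second
moment and smoothness $\beta$ near $x_0$. For fast enough sampling, a local
polynomial derivative of the empirical covariance function is shown to have risk
$O(T^{-\beta/(2\beta+2)})$. A lower bound of that order is proved in a related
Gaussian model, the likelihood of the queue being regarded as intractable.
Remark~3(ii) of that paper turns to large $x_0$. The trivial estimator
$\tilde G(x_0)=1$ has risk $O(x_0^{-2})$, and comparison of the two upper bounds
suggests ignoring the data once $x_0$ exceeds $T^{\beta/(4\beta+4)}$. Later
Sauri \& Veraart (2022), in the wider setting of trawl processes, proved that at a
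fixed point the differenced empirical covariance is asymptotically normal at rate
$\sqrt T$, under regularity conditions and fast sampling. Their asymptotic
variance does not tend to zero as $x_0\to\infty$, which points to the boundary
$x_0\asymp T^{1/4}$. We know of no earlier result on the dependence of the
minimax risk on $x_0$.

We determine this dependence. For the class just described, known
$\lambda\geq1$, and under the mild restrictions (\ref{eq:standing}) on $x_0$ and
$\delta$, the minimax risk is of order
\begin{equation}\label{eq:intro}
 \min\Big\{\frac1{x_0^{2}},\ \ \delta^\beta+\frac1{\sqrt T}
 \min\Big(1,\frac{\lambda}{x_0}\Big)\Big\},
\end{equation}
with constants free of $x_0$, $\lambda$, $\delta$ and $T$. Hence, when the term
$\delta^\beta$ is negligible, the data stop being useful at
$x_0\asymp T^{1/4}\vee(\sqrt T/\lambda)$. For fixed $\lambda$ this is $\sqrt T$,
as if the service times were observed directly. We also show that the factor
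$\lambda/x_0$ is out of reach for estimators quadratic in the data, including the
two covariance estimators above, and for all estimators in the Gaussian
approximation to the queue. The theorems also cover $\lambda<1$ and, outside a
logarithmic window of values of $x_0$, moment conditions of any order $p>2$.

Here is an informal reason for the change at $x_0\asymp\lambda$. A customer with
service time $x_0$ raises the queue length by one on an interval of length $x_0$,
while the average queue length over this interval fluctuates by about
$\sqrt{\lambda/x_0}$. For $x_0\gg\lambda$ such customers are therefore visible
individually. Their arrival and departure epochs, however, can be located only to
within about $\lambda$ time units. This leaves about $\lambda^3$ candidate pairs
of epochs at distance $x_0+O(1)$, and $\lambda^3$ turns out to be the factor by
which the effective sample size is reduced.

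For the upper bound we weight the empirical covariance by the exponential of a
linear statistic. Such weighting preserves the Poisson structure, and it can
multiply the signal by a large known factor while inflating the noise only by a
constant. Weighted covariances of this kind, that is, Hessians of a cumulant
generating function away from the origin, were used for source separation by
Yeredor (2000). For the lower bound we move the two ends of a long customer along
chains of short customers. The moves are the alternating $\pm1$ changes familiar
for tables with fixed margins (Diaconis \& Sturmfels 1998). A related phenomenon,
that an unmatched sample of any size may carry only bounded information about
dependence, is known in the broken sample problem; see Bai \& Hsing (2005) and
Jiao, Wu \& Xu (2025).

Section~\ref{sec:problem} sets out the problem, and Section~\ref{sec:process}
gives the identity behind the estimator. The estimator and its risk bound are in
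Section~\ref{sec:upper}, and the lower bounds are in Section~\ref{sec:lower}. All
proofs are collected in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:problem}
The arrival epochs $\{\tau_j\}$ form a Poisson process on the real line with
known intensity $\lambda>0$. The service times $\{\sigma_j\}$ are independent
copies of a positive random variable $\sigma\sim G$, independent of the arrivals.
The queue length is
\[
 X(t)=\sum_j{\bf 1}(\tau_j\leq t<\tau_j+\sigma_j).
\]
We write $X_i=X(i\delta)$, observe $X^n=(X_1,\ldots,X_n)$, and put $T=n\delta$.

\begin{definition}
Let $\beta,L,d,K>0$ and $p\geq2$, and let $r$ be the largest integer smaller than
$\beta$. The class $\sG$ consists of all $G$ with $\rE_G\,\sigma^p\leq K$ that
have $r$ continuous derivatives on $I=[x_0-d,x_0+d]$ and satisfy
\[
 |G^{(r)}(x)-G^{(r)}(y)|\leq L|x-y|^{\beta-r},\qquad x,y\in I.
\]
\end{definition}
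For $p=2$ this is the class $\sG_\beta(L,I,K)$ of Goldenshluger (2015). The
maximal and the minimax risks are
\[
 \cR_{x_0}[\hat G;\sG]=\sup_{G\in\sG}\big[\rE_G|\hat G(x_0)-G(x_0)|^2\big]^{1/2},
 \qquad \cR^*_{x_0}[\sG]=\inf_{\hat G}\cR_{x_0}[\hat G;\sG],
\]
the infimum being over measurable functions of $X^n$. Throughout we assume
\begin{equation}\label{eq:standing}
 x_0\geq 16\vee 2d,\qquad \delta\leq 1\wedge\frac{d}{r+1}.
\end{equation}
The letters $c,C,c_0,c_1,\ldots$ denote positive constants that depend on
$\beta,L,d,K,p$ only. In particular they do not depend on $x_0$, $\lambda$,
$\delta$ or $T$. The results are expressed through
\begin{equation}\label{eq:rate}
 \Delta:=\min\Big\{x_0^{-p},\ \delta^\beta+\frac{v}{\sqrt T}\Big\},\qquad
 v:=\begin{cases}1,& x_0\leq\lambda,\\[1mm]
 (\lambda\vee\lambda^{-1/2})\,x_0^{-p/2},& x_0>\lambda.\end{cases}
\end{equation}
For $p=2$ and $\lambda\geq1$, $\Delta$ equals (\ref{eq:intro}). Note that
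$v\geq x_0^{-p/2}$ in all cases.

\section{Weighted covariances of the queue--length process}\label{sec:process}
For integers $a<b$ let $N_{a,b}$ count the customers who arrive in
$((a-1)\delta,a\delta]$ and leave in $((b-1)\delta,b\delta]$. These are
independent Poisson variables, and
\begin{equation}\label{eq:N}
 X_i=\sum_{a\leq i<b}N_{a,b},\qquad
 \mu(a,b):=\rE N_{a,b}=\lambda\delta\,\rP(S=b-a).
\end{equation}
Here $S=\lceil\sigma/\delta-U\rceil$, with $U$ uniform on $(0,1)$ and independent
of $\sigma$. We have $\delta S\leq\sigma+1$ and
\begin{equation}\label{eq:theta}
 \theta_k:=\rP(S>k)=\frac1\delta\int_{k\delta}^{(k+1)\delta}[1-G(x)]\,\rd x,
 \qquad k\geq0.
\end{equation}
Thus the law of $X^n$ depends on $G$ only through $\{\theta_k\}$.

Let $q\geq1$, and let $\{\omega_i,i\in\bZ\}$ be positive numbers such that
$\omega_0=1$ and $\omega_i=M$ for all $|i|\geq q$. Put
\begin{equation}\label{eq:W}
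 W_t:=\prod_{i=-q}^{q-1}\Big(\frac{\omega_{i+1}}{\omega_i}\Big)^{X_{t+i}},
 \qquad Y_t:=X_t-X_{t-1},\qquad t\in\bZ.
\end{equation}

\begin{proposition}\label{prop:tilt}
Let ${\rm cov}^W$ denote covariance under the probability measure with density
$W_0/\rE W_0$. Then for every $k\geq q$
\[
 \gamma_k:={\rm cov}^W(Y_0,X_k)=\lambda\delta M\theta_k .
\]
\end{proposition}

For $\omega\equiv1$ this is the usual relation between $G$ and the covariance
function. In general the right hand side carries the known factor $M$. We shall
make $M$ large while keeping $\rE W_0^2/(\rE W_0)^2$ bounded on $\sG$.

\section{Estimation in the tail}\label{sec:upper}
\subsection{Estimator construction}
Let $\bar\lambda=\lambda\vee1$, $h=x_0/2$ and $\varkappa=(p/2-1)\log(1+h)$. If
$x_0\leq\lambda$ take $\omega(\cdot)\equiv1$. If $x_0>\lambda$ take
\begin{equation}\label{eq:omega}
 \omega(x)=\Big(1+\frac{|x|\wedge h}{\bar\lambda}\Big)
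 \exp\Big\{\varkappa\,\frac{|x|\wedge h}{h}\Big\}.
\end{equation}
Define $W_t$ by (\ref{eq:W}) with $\omega_i=\omega(i\delta)$,
$q=\lceil h/\delta\rceil$ and $M=\omega(h)$. For $p=2$ and $x_0>\lambda$,
$\log W_t$ is a discrete version of the truncated Hilbert transform
\[
 \int_{-h}^{h}\frac{{\rm sign}(x)}{\bar\lambda+|x|}\,X(t\delta+x)\,\rd x .
\]
The weight therefore favors times at which the queue length makes a lasting
upward step.

Let $k_0$ be the integer with $k_0\delta\leq x_0<(k_0+1)\delta$. By
(\ref{eq:standing}), $q\leq k_0$ and $(q+k_0+r)\delta\leq 2x_0$. If $T<4x_0$ we
put $\hat G(x_0)=1$. Otherwise the set $\cT=\{q+1,\ldots,n-k_0-r\}$ has at least
$n/2$ elements, and for $k=k_0,\ldots,k_0+r$ we define
\[
 \hat\gamma_k=\frac{\sum_tW_tY_tX_{t+k}}{\sum_tW_t}
 -\frac{\sum_tW_tY_t}{\sum_tW_t}\cdot\frac{\sum_tW_tX_{t+k}}{\sum_tW_t},
\]
all sums being over $t\in\cT$. Let $\alpha_0,\ldots,\alpha_r$ be determined by
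\begin{equation}\label{eq:alpha}
 \sum_{j=0}^r\alpha_j\int_j^{j+1}P(x)\,\rd x=P(x_0/\delta-k_0)
 \quad\hbox{for all polynomials $P$ of degree at most $r$.}
\end{equation}
If all $r+1$ integrals vanish then $P$ has $r+1$ roots and is zero. Hence the
$\alpha_j$ exist, and they are bounded by a constant depending on $r$ only. The
estimator is
\begin{equation}\label{eq:estimator}
 \hat G(x_0)=1-{\rm proj}\Big(\frac1{\lambda\delta M}
 \sum_{j=0}^r\alpha_j\hat\gamma_{k_0+j}\Big),
\end{equation}
where proj is the projection on the interval $[0,Kx_0^{-p}]$. By Markov's
inequality this interval contains $1-G(x_0)$.

\subsection{Upper bound on the maximal risk}
\begin{theorem}\label{th:upper}
Let (\ref{eq:standing}) hold, and suppose that
\begin{equation}\label{eq:zones}
 p=2,\qquad\hbox{or}\qquad x_0\leq\lambda,\qquad\hbox{or}\qquad
 x_0\geq\lambda\log^2x_0 .
\end{equation}
Then $\cR_{x_0}[\hat G;\sG]\leq C\Delta$.
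\end{theorem}

\section{Lower bounds on the risk}\label{sec:lower}
\subsection{Arbitrary estimators}
Our main result says that Theorem~\ref{th:upper} cannot be improved.

\begin{theorem}\label{th:lower}
Let (\ref{eq:standing}) hold. Then for all $p\geq2$, $\lambda>0$ and $n\geq1$
\[
 \cR^*_{x_0}[\sG]\geq c\Delta .
\]
If the whole path $\{X(t),0\leq t\leq T\}$ is observed, the minimax risk is at
least $c\min\{x_0^{-p},v/\sqrt T\}$.
\end{theorem}

Thus $\cR^*_{x_0}[\sG]\asymp\Delta$ under (\ref{eq:standing}) and
(\ref{eq:zones}).

\begin{remark}
In the following comments $\lambda\geq1$, and sampling is so fast that
$\delta^\beta\leq v/\sqrt T$.
\begin{itemize}
\item[(i)] Let $p=2$. If $\lambda\leq T^{1/4}$ there are three zones:
\[
 \cR^*_{x_0}[\sG]\asymp
 \begin{cases}
 T^{-1/2},& x_0\leq\lambda,\\
 \lambda x_0^{-1}T^{-1/2},& \lambda\leq x_0\leq\sqrt T/\lambda,\\
 x_0^{-2},& x_0\geq\sqrt T/\lambda .
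 \end{cases}
\]
If $\lambda\geq T^{1/4}$ the risk is of order $T^{-1/2}\wedge x_0^{-2}$. The
maximal risk of the trivial estimator is of order $x_0^{-2}$, so it is rate
optimal exactly when $x_0\gtrsim T^{1/4}\vee(\sqrt T/\lambda)$.
\item[(ii)] The empirical distribution function of $m$ directly observed service
times has maximal risk of order $x_0^{-p/2}m^{-1/2}$. For $x_0>\lambda$, and
under (\ref{eq:zones}), the queue--length data are thus worth $T/\lambda^2$
direct observations, although about $\lambda T$ customers are served. In this
zone heavier traffic makes the problem harder.
\item[(iii)] Let $p>2$ and let $\lambda$ be large. Then $v=1$ at $x_0=\lambda$,
whereas $v\leq\lambda^{1-p/2}$ at $x_0\asymp\lambda\log^2\lambda$. For $T$ large
enough, the minimax risk drops by a power of $\lambda$ while $x_0$ grows only by
a logarithmic factor. We do not determine its order inside this window.
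\end{itemize}
\end{remark}

\subsection{Quadratic estimators and the Gaussian model}
By the Gaussian model we mean observation of a normal vector with the same mean
and covariance matrix as $X^n$, namely
\[
 \rE X_i=\rho:=\lambda\rE_G\,\sigma,\qquad
 \Sigma_{ij}=\lambda\int_{|i-j|\delta}^\infty[1-G(x)]\,\rd x .
\]

\begin{theorem}\label{th:quadratic}
Let (\ref{eq:standing}) hold, and let $p\geq2$, $\lambda>0$. The maximal risk
over $\sG$ is at least $c\min\{x_0^{-p},T^{-1/2}\}$
\begin{itemize}
\item[{\rm (i)}] for every estimator in the Gaussian model;
\item[{\rm (ii)}] for every estimator in the $M/G/\infty$ model that is a
polynomial of degree at most two in $X^n$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) applies to the estimator of Goldenshluger (2015) with any non--random
window and degree, and to that of Sauri \& Veraart (2022). For example, let
$p=2$, $\lambda=1$, $x_0=T^{1/4}$ and $\delta^\beta\leq T^{-3/4}$. Then these
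estimators and the trivial one have maximal risk at least $cT^{-1/2}$, while the
minimax risk is of order $T^{-3/4}$.
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:tilt}}
Regard $\mu$ in (\ref{eq:N}) as a measure on the pairs $a<b$, and write $\mu(f)$
for the integral of $f$. Define
\[
 u(a,b)=\frac{\omega_b}{\omega_a},\quad w=u-1,\quad
 \sx(a,b)={\bf 1}(a\leq k<b),\quad \sy(a,b)={\bf 1}(a=0)-{\bf 1}(b=0).
\]
The functions $w,\sx,\sy$ are bounded and vanish outside a set of finite
$\mu$--measure. By (\ref{eq:N}) and telescoping,
\[
 W_0=\prod_{a<b}u(a,b)^{N_{a,b}},\qquad X_k=\sum_{a<b}\sx(a,b)N_{a,b},\qquad
 Y_0=\sum_{a<b}\sy(a,b)N_{a,b}.
\]
Hence $\rE W_0=e^{\mu(w)}$, and under the weighted measure the $N_{a,b}$ are
independent Poisson variables with means $u(a,b)\mu(a,b)$. The covariance in
question is therefore $\mu(u\sx\sy)$. Since $k\geq q$,
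\begin{equation}\label{eq:uxy}
 u\sx\sy=M\,{\bf 1}(a=0,\ b>k),
\end{equation}
and the statement follows from (\ref{eq:N}) and (\ref{eq:theta}). \qed

\subsection{Proof of Theorem~\ref{th:upper}}
We keep the notation of the preceding proof, with $k_0\leq k\leq k_0+r$. Let
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\bL_2(\mu)$ and its tensor
powers. For a function $f$ of one or several pairs, $f_t$ is its translate by $t$
in all coordinates. For a function of one pair put
\[
 [f]^2:=\sum_{t\in\bZ}\langle|f|,|f_t|\rangle
 =\lambda\delta\sum_{s\geq1}\rP(S=s)\Big(\sum_{a\in\bZ}|f(a,a+s)|\Big)^2 .
\]

\begin{lemma}\label{lem:norms}
Under the conditions of Theorem~\ref{th:upper}, for every $G\in\sG$,
\begin{gather*}
 \|w\|^2\leq C,\qquad \|u\sx\|^2\leq C\lambda,\qquad [w]^2\leq Cx_0/\delta,\\
 [u\sy]^2\leq C\lambda\delta,\qquad [u\sx]^2\leq C\lambda M^2/\delta,\qquad
 [u\sx\sy]^2=\lambda\delta M^2\theta_k .
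\end{gather*}
\end{lemma}
\begin{proof}
Note that $\rE(1+\delta S)^p\leq\rE(2+\sigma)^p\leq C$. Fix $s\geq1$ and let
$z=s\delta$. We first show that
\begin{equation}\label{eq:u-bounds}
 u(a,a+s)\leq(1+z)^{p/2},\qquad
 \delta\sum_aw^2(a,a+s)\leq C(1+z)^p/\bar\lambda .
\end{equation}
This is obvious if $\omega\equiv1$. Otherwise write $u(a,a+s)=u_1u_2$ according
to the two factors in (\ref{eq:omega}). Both $u_1$ and $u_2$ equal one unless
$|a|\delta<h$ or $|a+s|\delta<h$, which leaves at most $5h/\delta$ values of $a$.

The function $|x|\wedge h$ changes by at most $z\wedge h$ over a distance $z$.
Hence $|u_1-1|\leq z/(\bar\lambda+(|a|\delta\wedge h))\leq z$, and
\[
 \delta\sum_a(u_1-1)^2\leq
 \delta\sum_{a\in\bZ}\frac{z^2}{(\bar\lambda+|a|\delta)^2}
 +\frac{5hz^2}{(\bar\lambda+h)^2}\leq\frac{5z^2}{\bar\lambda}.
\]
Also $|\log u_2|\leq\varkappa(z\wedge h)/h$. By concavity of the logarithm this
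gives $u_2\leq(1+z)^{p/2-1}$. Moreover,
\[
 \delta\sum_a\log^2u_2\leq 5\varkappa^2z^2/h\leq Cz^2/\bar\lambda,
\]
because by (\ref{eq:zones}) either $\varkappa=0$ or
$x_0\geq\bar\lambda\log^2x_0$. These bounds imply (\ref{eq:u-bounds}), since
\[
 |w|\leq u_2|u_1-1|+|u_2-1|\leq(1+z)^{p/2-1}\big(|u_1-1|+|\log u_2|\big).
\]

From (\ref{eq:u-bounds}) we get $\|w\|^2\leq C\lambda/\bar\lambda$ and
$[u\sy]^2\leq4\lambda\delta\,\rE(1+\delta S)^p$. Next,
$\|u\sx\|\leq\|\sx\|+\|w\|$ and $\|\sx\|^2=\lambda\rE\sigma$. The
Cauchy--Schwarz inequality gives $[w]^2\leq(5h/\delta)\|w\|^2$. Since $u\leq M$,
we have $[u\sx]^2\leq\lambda\delta M^2\rE S^2$. The last claim follows from
(\ref{eq:uxy}).
\end{proof}

Let $J_j$ be the $j$--fold Wiener--It\^o integral with respect to the compensated
Poisson measure $N-\mu$. We use the following standard facts (Last \& Penrose
2018, Chapters~12 and~18). The integral $J_j(f)$ depends only on the
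symmetrization of $f$. Integrals of different orders are orthogonal, and
$\rE J_j^2(f)\leq j!\,\|f\|^2$, with equality for symmetric $f$. If $f,g$ are
bounded and vanish outside a set of finite measure, then
\begin{gather}
 e^{-\mu(f)}\prod_{a<b}\big(1+f(a,b)\big)^{N_{a,b}}
 =\sum_{j\geq0}\frac{J_j(f^{\otimes j})}{j!}\quad\hbox{in }\bL_2(\rP),
 \label{eq:exp}\\
 J_1(f)J_1(g)=J_2(f\otimes g)+J_1(fg)+\mu(fg).\label{eq:product}
\end{gather}

Put $\tilde W_t=W_t/\rE W_0$, $\tilde Y_t=Y_t-\mu(u\sy)$ and
$\tilde X_t=X_{t+k}-\mu(u\sx)$. A bar will denote the average over $t\in\cT$.

\begin{lemma}\label{lem:averages}
Under the conditions of Theorem~\ref{th:upper}, if $T\geq4x_0$ then
\begin{gather*}
 \rE\big(\overline{\tilde W}-1\big)^2\leq\frac{Cx_0}{T},\qquad
 \rE\big(\overline{\tilde W\tilde Y}\big)^2\leq\frac{C\lambda\delta}{n},\qquad
 \rE\big(\overline{\tilde W\tilde X}\big)^2\leq\frac{C\lambda M^2}{T},\\
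 \rE\big(\overline{\tilde W(\tilde Y\tilde X-\gamma_k)}\big)^2
 \leq\frac{C\lambda\delta}{n}\big(M^2\theta_k+\lambda\big).
\end{gather*}
\end{lemma}
\begin{proof}
Apply (\ref{eq:exp}) with $1+f=u\exp\{z_1\sy+z_2\sx\}$. The series converges in
$\bL_2(\rP)$ locally uniformly in complex $(z_1,z_2)$, so it can be
differentiated term by term at the origin. With sums over $j\geq0$, this yields
\begin{gather*}
 \tilde W_0-1=\sum_j\frac{J_{j+1}(w\otimes w^{\otimes j})}{(j+1)!},\\
 \tilde W_0\tilde Y_0=\sum_j\frac{J_{j+1}(u\sy\otimes w^{\otimes j})}{j!},\qquad
 \tilde W_0\tilde X_0=\sum_j\frac{J_{j+1}(u\sx\otimes w^{\otimes j})}{j!},\\
 \tilde W_0(\tilde Y_0\tilde X_0-\gamma_k)
 =\sum_j\frac{J_{j+1}(u\sx\sy\otimes w^{\otimes j})}{j!}
 +\sum_j\frac{J_{j+2}(u\sy\otimes u\sx\otimes w^{\otimes j})}{j!}.
\end{gather*}
The expansions at time $t$ have translated kernels. For any $f$ and $g$,
\[
 \Big\|\sum_{t\in\cT}f_t\otimes g_t\Big\|^2
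 =\sum_{t,t'\in\cT}\langle f_t,f_{t'}\rangle\langle g_t,g_{t'}\rangle
 \leq|\cT|\,[f]^2\,\|g\|^2 .
\]
We use this in each series with $f$ equal to the first factor of the kernel.
Since $\sum_j(j+2)!\,(j!)^{-2}\|w\|^{2j}\leq C$ and $|\cT|\geq n/2$, the four
mean squares are at most $C/n$ times
\[
 [w]^2,\qquad [u\sy]^2,\qquad [u\sx]^2,\qquad [u\sx\sy]^2+[u\sy]^2\|u\sx\|^2,
\]
respectively. It remains to apply Lemma~\ref{lem:norms}.
\end{proof}

We can now finish the proof of the theorem. The error of $\hat G(x_0)$ never
exceeds $Kx_0^{-p}$. If $T<4x_0$ then
$v/\sqrt T\geq x_0^{-(p+1)/2}/2\geq x_0^{-p}/2$, and nothing more is needed.

Let $T\geq4x_0$. Let $\Omega$ be the event that $\overline{\tilde W}\geq1/2$ and
$|\overline{\tilde W\tilde X}|\leq\sqrt\lambda$ for all $k=k_0,\ldots,k_0+r$.
Since $M^2\leq x_0^p$, Lemma~\ref{lem:averages} gives
$\rP(\Omega^c)\leq Cx_0^p/T$. So $\Omega^c$ contributes at most
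$Cx_0^{-p}/T\leq Cv^2/T$ to the mean squared error.

A weighted covariance does not change when the weights are rescaled or constants
are added to the variables. Therefore
\[
 \hat\gamma_k-\gamma_k
 =\frac{\overline{\tilde W(\tilde Y\tilde X-\gamma_k)}}{\overline{\tilde W}}
 -\frac{\overline{\tilde W\tilde Y}\cdot\overline{\tilde W\tilde X}}
 {\big(\overline{\tilde W}\big)^2},
\]
and by Proposition~\ref{prop:tilt} and Lemma~\ref{lem:averages}
\[
 \rE\Big[\Big(\frac{\hat\gamma_k}{\lambda\delta M}-\theta_k\Big)^2
 {\bf 1}_\Omega\Big]
 \leq\frac CT\Big(\frac{\theta_k}{\lambda}+\frac1{M^2}\Big)\leq\frac{Cv^2}{T}.
\]
In the last step we used $\theta_k\leq Cx_0^{-p}$, together with $M=1$ for
$x_0\leq\lambda$ and $M\geq h^{p/2}/\bar\lambda$ for $x_0>\lambda$.

Finally, $[k_0\delta,(k_0+r+1)\delta]\subset I$, and on this interval $G$ differs
from its Taylor polynomial of degree $r$ at $x_0$ by at most $C\delta^\beta$. By
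(\ref{eq:theta}) and (\ref{eq:alpha}),
$|\sum_j\alpha_j\theta_{k_0+j}-1+G(x_0)|\leq C\delta^\beta$. The projection in
(\ref{eq:estimator}) can only reduce the error. Hence the risk is at most
$C(\delta^\beta+v/\sqrt T)$, as well as at most $Kx_0^{-p}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Here a customer is a point $z=(s,t)$ of the plane, with arrival epoch $s$ and
departure epoch $t$. Customers form a Poisson process with intensity
$\lambda\,\rd s\,G(\rd t-s)$. The {\em trace} of a finite set of customers is the
pair consisting of the set of their arrival epochs and the set of their departure
epochs, without the matching. It determines their contribution to $X(\cdot)$.
Superposition is denoted by $+$.

\subsubsection{Auxiliary results}
If $U$ is Poisson with mean $\nu\geq1$, then for $j=1,\ldots,4$
\begin{equation}\label{eq:moments}
 \rE(U+1)^j\leq\nu^j(1+C/\nu),\qquad \rE(U\vee1)^{-j}\leq\nu^{-j}(1+C/\nu).
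\end{equation}
The first expectation is a monic polynomial in $\nu$ of degree $j$. For the
second, combine $(i\vee1)^{-j}\leq i!/(i+j)!+C\,i!/(i+j+1)!$ with
$\rE[U!/(U+j)!]\leq\nu^{-j}$, which holds for all $j\geq1$.

Call $\ca_j=[j,j+1)$ an {\em arrival cell} and $\cd_j=[j+2,j+3)$ a
{\em departure cell}. Consider the path
\[
 \cdots\ \ca_j,\ \cd_j,\ \ca_{j+1},\ \cd_{j+1}\ \cdots
\]
whose edges are the unit squares $\ca_j\times\cd_j$ and $\ca_{j+1}\times\cd_j$.
These squares are disjoint and lie in $\{0<t-s<3\}$. A {\em chain} is a Poisson
process of customers with constant intensity $\nu$ on the edges of a finite
segment of this path. We write $U_j$ and $V_j$ for its numbers of customers in
$\ca_j\times\cd_j$ and $\ca_{j+1}\times\cd_j$. Given these counts, the trace
consists of independent uniform points in each cell. Consequently, {\em its
conditional law depends on the counts only through the totals in the cells}.

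For an interval $A$, let $\bH(A)$ be the Hilbert space of absolutely continuous
functions on $A$ that vanish at both endpoints, with norm
$\|\Phi\|_{\bH}^2=\int_A(\Phi^2+\Phi'^2)$. The next lemma says that a chain of
length $O(\nu)$ hides the position of one extra epoch.

\begin{lemma}\label{lem:chain}
Let $A$ be the union of $k$ consecutive arrival cells, where $\nu\geq1$ and
$2\leq k\leq C_0\nu$. Let $\Xi$ be the trace of the chain running from the first
to the last of these cells, and let $\Xi+s$ be this trace with an arrival added
at $s$. Then for all $\Phi\in\bH(A)$ and all bounded measurable $F$,
\[
 \Big|\int_A\Phi'(s)\,\rE F(\Xi+s)\,\rd s\Big|^2
 \leq\frac{C}{\nu}\,\|\Phi\|_{\bH}^2\cdot\frac1k\int_A\rE F^2(\Xi+s)\,\rd s,
\]
where $C$ depends on $C_0$ only. The same holds with departures in place of
arrivals.
\end{lemma}
\begin{proof}
The two cases are symmetric. Let the cells be $\ca_1,\ldots,\ca_k$, and let $s_j$
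be uniform on $\ca_j$ and independent of the chain. Put $f=\Phi'$,
$\bar f_j=\Phi(j+1)-\Phi(j)$ and $E^2=k^{-1}\sum_j\rE F^2(\Xi+s_j)$. We have to
bound $\sum_j\rE[f(s_j)F(\Xi+s_j)]$. Choose an index $o$ with
$\rE F^2(\Xi+s_o)\leq E^2$.

We move the extra arrival from $\ca_j$ to $\ca_o$. If $j<o$, replace $(U_i,V_i)$
by $(U_i+1,V_i-1)$ for $j\leq i<o$. If $j>o$, replace $(U_i,V_i)$ by
$(U_i-1,V_i+1)$ for $o\leq i<j$. The old counts with an extra arrival in $\ca_j$
give the same cell totals as the new counts with an extra arrival in $\ca_o$. The
move is possible outside the event $\Omega_j$ that one of the counts to be
decreased is zero, and $\rP(\Omega_j)\leq ke^{-\nu}$. The ratio of the
probabilities of the old and new counts, written as a function of the new counts,
is
\[
 \Lambda_j=\prod_{j\wedge o\,\leq\, i\,<\,j\vee o}\xi_i,\qquad
 \xi_i=\begin{cases}U_i/(V_i+1),& i<o,\\ V_i/(U_i+1),& i\geq o.\end{cases}
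\]
Given the counts, the arrivals of $\Xi+s_j$ in $\ca_j$ are exchangeable, so
$f(s_j)$ may be replaced by the average of $f$ over them. It follows that
\begin{equation}\label{eq:move}
 \rE\big[f(s_j)F(\Xi+s_j){\bf 1}_{\Omega_j^c}\big]
 =\rE\big[\Lambda_j(\bar f_j+Z_j)F(\Xi+s_o)\big].
\end{equation}
Here $Z_j$ is the average of $f-\bar f_j$ over the $n_j$ arrivals of $\Xi+s_o$ in
$\ca_j$. If $n_j=0$ then $\Lambda_j=0$, and we put $Z_j=0$.

The $\xi_i$ are independent with mean $1-e^{-\nu}$. By (\ref{eq:moments}),
${\rm var}(\xi_i)\leq C/\nu$ and $\rE\Lambda_j^4\leq(1+C/\nu)^k\leq C$. Given the
counts, the $Z_j$ are independent and centered, with variances at most
$(n_j\vee1)^{-1}\int_{\ca_j}f^2$. Each $n_j$ is at least one of the Poisson
counts. So the Cauchy--Schwarz inequality and (\ref{eq:moments}) give
\begin{equation}\label{eq:within}
 \rE\Big(\sum_j\Lambda_jZ_j\Big)^2
 \leq\sum_j\rE\Big[\frac{\Lambda_j^2}{n_j\vee1}\Big]\int_{\ca_j}f^2
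 \leq\frac C\nu\int_Af^2 .
\end{equation}
Since $\Phi(1)=\Phi(k+1)=0$, summation by parts yields
\[
 \sum_{j=1}^k\bar f_j\Lambda_j
 =\sum_{1\leq j<o}\Phi(j+1)\Lambda_{j+1}(\xi_j-1)
 -\sum_{o\leq j<k}\Phi(j+1)\Lambda_j(\xi_j-1).
\]
Write $\xi_j-1=(\xi_j-\rE\xi_j)-e^{-\nu}$. The terms containing $\xi_j-\rE\xi_j$
are orthogonal. Therefore
\begin{equation}\label{eq:between}
 \rE\Big(\sum_j\bar f_j\Lambda_j\Big)^2
 \leq C\big(\nu^{-1}+ke^{-2\nu}\big)\sum_j\Phi^2(j+1)
 \leq\frac C\nu\|\Phi\|_{\bH}^2,
\end{equation}
where we used $|\Phi(j+1)|\leq\int_{\ca_j}(|\Phi|+|\Phi'|)$.

By (\ref{eq:within}) and (\ref{eq:between}), the sum of (\ref{eq:move}) over $j$
is at most $C\nu^{-1/2}\|\Phi\|_{\bH}E$ in absolute value. For the remaining
part,
\[
 \Big|\sum_j\rE\big[f(s_j)F(\Xi+s_j){\bf 1}_{\Omega_j}\big]\Big|^2
 \leq ke^{-\nu}\int_Af^2\cdot kE^2\leq\frac C\nu\|\Phi\|_{\bH}^2E^2 .\qedhere
\]
\end{proof}

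\begin{lemma}\label{lem:two-chains}
Let $A$ be a union of arrival cells and $B$ a union of departure cells, both as
in Lemma~\ref{lem:chain}. Let $\Xi$ be the trace of the superposition of the two
corresponding chains, taken independent, and let $Q$ be the uniform distribution
on $A\times B$. If $\Psi$ is a smooth function on the plane that vanishes outside
$A\times B$, then for all bounded measurable $F$
\[
 \Big|\int\partial_s\partial_t\Psi(z)\,\rE F(\Xi+z)\,\rd z\Big|^2
 \leq\frac{C}{\nu^2}\,\|\Psi\|_*^2\int\rE F^2(\Xi+z)\,Q(\rd z),
\]
where $\|\Psi\|_*^2=\int[\Psi^2+(\partial_s\Psi)^2+(\partial_t\Psi)^2
+(\partial_s\partial_t\Psi)^2]$.
\end{lemma}
\begin{proof}
Write $\Xi=\Xi_A+\Xi_B$. Let $P_A$ be the law of $\Xi_A+s$ with $s$ uniform on
$A$. By Lemma~\ref{lem:chain} and the Riesz theorem there is a linear operator
$\cK_A:\bH(A)\to\bL_2(P_A)$ of norm at most $C\nu^{-1/2}$ such that
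\[
 \int_A\Phi'(s)\,\rE F(\Xi_A+s)\,\rd s=\int F\,\cK_A\Phi\,\rd P_A .
\]
Define $P_B$ and $\cK_B$ in the same way. The operator $\cK_A\otimes\cK_B$ has
norm at most $C/\nu$, and $\Psi$ belongs to $\bH(A)\otimes\bH(B)$, where its norm
is $\|\Psi\|_*$. The integral to be bounded equals
$\int F\cdot(\cK_A\otimes\cK_B)\Psi\;\rd(P_A\otimes P_B)$. This holds for product
functions $\Psi$ by independence, and in general by linearity and continuity. The
Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection{Proof of the theorem}
Let $\zeta$ and $\phi$ be fixed smooth functions such that
${\bf 1}_{[-1,1]}\leq\zeta\leq{\bf 1}_{[-2,2]}$, $\phi$ is supported on $[-1,1]$,
and $\phi'(0)=1$. Below $\lfloor\cdot\rfloor$ is the usual integer part. Steps
$1^0$--$4^0$ treat observation of the whole path, and Step $5^0$ adds the effect
of sampling.

\medskip
$1^0$. {\em The alternatives.} For a small constant $c_0\in(0,1)$ put
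\[
 \epsilon=c_0x_0^{-p},\qquad \ell=1\vee\lfloor(x_0\wedge\lambda)/16\rfloor,\qquad
 \lambda_0=50/c_0,\qquad \nu=\lambda/\lambda_0 .
\]
Then $(x_0\wedge\lambda)/32\leq\ell\leq x_0/16$. Let $G_\vartheta$ have the
absolutely continuous part with density
\begin{equation}\label{eq:density}
 c_0{\bf 1}_{(0,3)}(x)+\frac\epsilon\ell\,\zeta\Big(\frac{x-x_0}{4\ell}\Big)
 +\epsilon\,\zeta(x-x_0)+\vartheta\,\phi''(x-x_0),
 \qquad 0\leq\vartheta\leq c_1\epsilon,
\end{equation}
and let the remaining mass sit at the point $c_0$. For small $c_1$ the density is
non--negative. The last three terms are supported on $[x_0/2,3x_0/2]$ and have
total mass at most $20\epsilon$. They and their first $r$ derivatives are bounded
by $C\epsilon$. Also $I\subset[8,\infty)$. Hence $G_\vartheta\in\sG$ if $c_0$ is
small enough. We have $G_\vartheta=G_0+\vartheta\phi'(\cdot-x_0)$, so all
$G_\vartheta$ have the same mean, and
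\begin{equation}\label{eq:separation}
 G_\vartheta(x_0)-G_0(x_0)=\vartheta .
\end{equation}

\medskip
$2^0$. {\em Decomposition into independent blocks.} Fix a smooth function $\chi$
supported on $[-1,1]$ with $\sum_{b\in\bZ}\chi(\cdot-b)\equiv1$. For $b\in\bZ$
define
\begin{gather*}
 \Psi_b(s,t)=-\chi(s/\ell-b)\,\phi(t-s-x_0),\qquad
 \psi_b=\partial_s\partial_t\Psi_b,\\
 A_b=[(b-1)\ell,(b+1)\ell),\qquad
 B_b=\big[(b-1)\ell+\lfloor x_0\rfloor-1,\ (b+1)\ell+\lfloor x_0\rfloor+2\big).
\end{gather*}
The function $\Psi_b$ vanishes outside the set
$D_b=\{s\in A_b,\ |t-s-x_0|\leq1\}$, which has area $4\ell$ and lies in
$A_b\times B_b$. On $A_b\times B_b$ we have $|t-s-x_0|\leq4\ell\leq x_0/4$.
Furthermore,
\begin{equation}\label{eq:psi}
 \sum_b\psi_b(s,t)=\phi''(t-s-x_0),\qquad \int\psi_b=0,\qquad
 |\psi_b|\leq C,\qquad \|\Psi_b\|_*^2\leq C\ell .
\end{equation}
Decrease $c_1$ so that $c_1|\psi_b|\leq1/4$. The block $\Pi_b$ is the
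superposition of the following independent Poisson processes:
\begin{itemize}
\item[(a)] the {\em signal}, with intensity
$\lambda(\frac\epsilon2{\bf 1}_{D_b}+\vartheta\psi_b)$;
\item[(b)] the {\em decoys}, with constant intensity $\lambda\epsilon/(2\ell)$ on
$A_b\times B_b$; their number $N$ has mean $m=\lambda\epsilon(2\ell+3)$;
\item[(c)] the two chains of Lemma~\ref{lem:two-chains} for $A_b$ and $B_b$;
\item[(d)] only if $x_0\leq\lambda$, the {\em bridge}: a chain from the first
arrival cell of $A_b$ to the last departure cell of $B_b$.
\end{itemize}
A bridge spans at most $x_0+4\ell\leq36\ell$ time units. So any given edge is
used by at most $2+5+37<50$ chains over all blocks, and the total intensity of
the chains is at most $c_0\lambda$. Every $s$ lies in exactly two of the $A_b$.
Comparing with (\ref{eq:density}) and (\ref{eq:psi}), we see that the customer
process under $G_\vartheta$ is a superposition of independent blocks $\Pi_b$,
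$b\in\bZ$, and an independent Poisson process whose law does not depend on
$\vartheta$. At most $C(T+x_0)/\ell$ blocks can affect $X$ on $[0,T]$, and they
do so only through their traces.

\medskip
$3^0$. {\em Information in one block.} Fix $b$ and drop it from the notation. We
claim that for every bounded measurable function $F$ of the trace of the block
\begin{equation}\label{eq:information}
 \Big|\frac{\rd}{\rd\vartheta}\rE_\vartheta F(\Pi)\Big|^2
 \leq\frac{C\ell}{v^2}\,\rE_\vartheta F^2(\Pi).
\end{equation}

Suppose first that $\lambda<\lambda_0$. The Fisher information of the fully
observed signal process is
$\lambda\int_D\psi^2/(\epsilon/2+\vartheta\psi)\leq C\ell\lambda/\epsilon$. For
$\lambda<\lambda_0$ we have $v^2\leq C\epsilon/\lambda$ in both cases of
(\ref{eq:rate}), and (\ref{eq:information}) follows by the Cauchy--Schwarz
inequality.

Now let $\lambda\geq\lambda_0$. Then $\nu\geq1$ and $\ell\leq\lambda/16$, so all
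chains have length at most $C\nu$. Differentiating the series for a Poisson
expectation term by term, and using $\int\psi=0$, we get
\[
 \frac{\rd}{\rd\vartheta}\rE_\vartheta F(\Pi)
 =\lambda\int\psi(z)\,\rE_\vartheta F(\Pi+z)\,\rd z=\rE_\vartheta\Gamma,\qquad
 \Gamma:=\lambda\int\psi(z)\,\rE[F(\Pi+z)\mid\Pi']\,\rd z .
\]
Here $\Pi'$ is the collection of the components (a), (b) and (d). By
Lemma~\ref{lem:two-chains}, applied conditionally on $\Pi'$, and by
(\ref{eq:psi}),
\[
 \Gamma^2\leq C\ell\int\rE[F^2(\Pi+z)\mid\Pi']\,Q(\rd z).
\]
It remains to remove the extra customer $z$ from the right hand side. Call a
non--negative function $\kappa$ of $\Pi'$ {\em admissible} if
\[
 \int\rE_\vartheta[\kappa F^2(\Pi+z)]\,Q(\rd z)\leq\rE_\vartheta F^2(\Pi).
\]
For a positive admissible $\kappa$,
\begin{equation}\label{eq:kappa}
 (\rE_\vartheta\Gamma)^2
 \leq\rE_\vartheta[1/\kappa]\;\rE_\vartheta[\kappa\Gamma^2]
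 \leq C\ell\,\rE_\vartheta[1/\kappa]\;\rE_\vartheta F^2(\Pi).
\end{equation}

The decoys are independent points with law $Q$, and
$\rP(N=i)\,m/(i+1)=\rP(N=i+1)$. Hence $\kappa_1=m/(N+1)$ is admissible, and
$\rE[1/\kappa_1]=1+1/m$. If $x_0>\lambda$ then $v\leq1$ and
$m\geq c\lambda^2x_0^{-p}=cv^2$. This proves (\ref{eq:information}) for
$x_0>\lambda$.

If $x_0\leq\lambda$ we use the bridge to replace $z$ by short customers. Let
${\bf n}=(U_l,V_l)_l$ be the vector of its edge counts, and $\pi(\cdot)$ the
probability mass function of ${\bf n}$. For $\ca_i\subset A$ and $\cd_j\subset B$
let ${\bf e}_{ij}$ add one to $U_i,\ldots,U_j$ and subtract one from
$V_i,\ldots,V_{j-1}$. This raises the totals in $\ca_i$ and $\cd_j$ by one and
leaves all other totals unchanged. So, whenever ${\bf n}+{\bf e}_{ij}\geq0$, the
bridge with counts ${\bf n}$ together with a uniform customer in
$\ca_i\times\cd_j$ has the same law of the trace as the bridge with counts
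${\bf n}+{\bf e}_{ij}$. Since $Q$ is a mixture of the uniform laws on these
squares,
\[
 \kappa_2=\min_{i,j}\,\pi({\bf n}+{\bf e}_{ij})/\pi({\bf n})
\]
is admissible. On the event $\Omega$ that all counts of the bridge are positive,
\[
 \frac1{\kappa_2}\leq\max_{i,j}\ \prod_{l=i}^{j}\frac{U_l+1}{\nu}\,
 \prod_{l=i}^{j-1}\frac{\nu+1}{V_l\vee1}.
\]
There are at most $C\nu$ factors, and they are independent. Their means are at
least one by Jensen's inequality, and their second moments are at most $1+C/\nu$
by (\ref{eq:moments}). Every path from $\ca_i$ to $\cd_j$ passes through the last
arrival cell of $A$. Splitting the product there, we write the right hand side as
a product of the maxima of two independent non--negative submartingales, each
with second moments at most $(1+C/\nu)^{C\nu}\leq C$. Doob's inequality gives
$\rE[{\bf 1}_\Omega/\kappa_2]\leq C$.

The event $\Omega$ is independent of $N$, and $1/m\leq Cx_0^p\leq C\nu^p$. So the
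admissible function $\kappa=(\kappa_1+\kappa_2)/2$ satisfies
\[
 \rE[1/\kappa]\leq2\rE[{\bf 1}_\Omega/\kappa_2]+2\rP(\Omega^c)(1+1/m)
 \leq C+C\nu^{p+1}e^{-\nu}\leq C .
\]
As $v=1$ in this case, (\ref{eq:information}) follows from (\ref{eq:kappa}).

\medskip
$4^0$. {\em Reduction to testing.} Take a finite measurable partition of the
space of traces, with probabilities $p_i(\vartheta)$. The laws of the block are
mutually absolutely continuous, so we may assume that all $p_i$ are positive.
Apply (\ref{eq:information}) to the function equal to $p_i'/p_i$ on the $i$th
set. This gives $\sum_i(p_i')^2/p_i\leq C\ell/v^2$, and so for
$\eta\leq c_1\epsilon$
\[
 \sum_i\big(\sqrt{p_i(\eta)}-\sqrt{p_i(0)}\big)^2\leq C\ell\eta^2/v^2 .
\]
The supremum of the left hand side over partitions is the squared Hellinger
distance between the two laws of the trace. This quantity is subadditive over
independent components and does not increase under measurable maps. By
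Step~$2^0$, the squared Hellinger distance between the laws of
$\{X(t),0\leq t\leq T\}$ under $G_0$ and $G_\eta$ is at most
$C(T+x_0)\eta^2/v^2$. Choose
\[
 \eta=c_2\min\{x_0^{-p},\ v/\sqrt T\}.
\]
Then $T\eta^2/v^2\leq c_2^2$, and $x_0\eta^2/v^2\leq c_2^2x_0^{1-p}\leq c_2^2$
because $v^2\geq x_0^{-p}$. For small $c_2$ we have $\eta\leq c_1\epsilon$, and
the total variation distance between the two laws is at most $1/2$. By
(\ref{eq:separation}) and the two--point argument (Tsybakov 2009, Chapter~2), any
estimator errs by at least $\eta/2$ with probability at least $1/4$ under one of
$G_0$, $G_\eta$. Its maximal risk is therefore at least $\eta/4$. This proves the
second statement of the theorem.

\medskip
$5^0$. {\em Effect of sampling.} Let $\alpha=\pi x_0/\delta$ and
\[
 \phi_*(y)=\zeta(2y)\,\big(\pi^{-1}\cos\alpha+y\sin\alpha\big)\sin(\pi y+\alpha).
\]
This function is supported on $[-1,1]$, and each of its derivatives is bounded
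uniformly in $\alpha$. Also $\phi_*'(0)=1$, and $\phi_*(k-x_0/\delta)=0$ for all
integers $k$. Put $\eta_*=c_3\min\{x_0^{-p},\delta^\beta\}$. Let $G_*$ have the
density $C_1\eta_*\delta^{-1}\zeta((x-x_0)/\delta)$, where
$C_1\geq\sup|\phi_*''|$, with the remaining mass at $c_0$. Let
\[
 G_{**}(x)=G_*(x)+\eta_*\phi_*'\big((x-x_0)/\delta\big).
\]
Both are distribution functions. Their H\"older constants on $I$ are at most
$C\eta_*\delta^{-\beta}$, and their $p$th moments are at most
$c_0^p+C\eta_*x_0^p$. So they belong to $\sG$ for small $c_0$ and $c_3$. Their
difference integrates to zero over every interval $[k\delta,(k+1)\delta]$. By
(\ref{eq:N}) and (\ref{eq:theta}) they produce the same law of $X^n$, while
$G_{**}(x_0)-G_*(x_0)=\eta_*$. Together with Step~$4^0$ this gives
\[
 \cR^*_{x_0}[\sG]\geq\max\{\eta/4,\ \eta_*/2\}\geq c\Delta ,
\]
and the theorem is proved. \qed

\subsection{Proof of Theorem~\ref{th:quadratic}}
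(i) Apply Steps $1^0$--$4^0$ above to the queue with arrival rate $j\lambda$,
where $j$ is an integer and $j\lambda\geq x_0$. Then $v=1$ and
$\ell=\lfloor x_0/16\rfloor$. So the pair $G_0$, $G_\eta$, with
$\eta=c_2\min\{x_0^{-p},T^{-1/2}\}$, does not depend on $j$. The two
distributions have the same value of $\rho$, and the two laws of the sampled
queue are within $1/2$ in total variation for every such $j$.

This queue is a sum of $j$ independent copies of the original one. After
centering by $j\rho$ and division by $\sqrt j$, the observed vector converges
weakly to $\mathcal N(0,\Sigma)$ as $j\to\infty$. Total variation is lower
semicontinuous under weak convergence, so the two normal laws are also within
$1/2$. Hence every estimator in the Gaussian model has root mean squared error at
least $\eta/4$ under $G_0$ or under $G_\eta$.

(ii) Consider the same pair, and let $\xi=(X_i-\rho)_{i\leq n}$. Write the
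estimator as $F=a+b^{\top}\xi+\xi^{\top}A\xi$ with a symmetric matrix $A$. By
(\ref{eq:N}), $\xi_i=J_1(f_i)$ for indicator functions $f_i$ with
$\langle f_i,f_l\rangle=\Sigma_{il}$. By (\ref{eq:product}), the component of
order two of $F$ is $J_2(\sum_{i,l}A_{il}f_i\otimes f_l)$. Therefore
\[
 \rE F=a+{\rm tr}(A\Sigma),\qquad {\rm var}(F)\geq2\,{\rm tr}\{(A\Sigma)^2\}.
\]
The right hand sides are the mean and the variance of $a+Z^{\top}AZ$ for
$Z\sim\mathcal N(0,\Sigma)$. Thus, under both $G_0$ and $G_\eta$, the mean
squared error of $F$ is at least that of a fixed estimator in the Gaussian model.
The bound obtained in part (i) completes the proof. \qed

\end{document}
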